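# A Short Proof of Corrected Uniform Rates for Wavelet Density and Regression Estimators of Ergodic Continuous Time Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bouzebda, Didi and El Hajj (2015) state almost sure uniform rates for linear wavelet estimators based on a stationary ergodic process observed on $[0,T]$. We show that these rates are false as stated: under their hypotheses, convergence can be arbitrarily slow. We give a short proof of a corrected theorem. Suppose that the density is locally bounded, that the averaged conditional densities converge to it uniformly, and that the level $m\to\infty$ satisfies $\varepsilon_T^2=2^{dm}\log T/T\to0$. Then, on compact sets, the centered density estimator is within $O(\varepsilon_T)$ of the projected error of those averages. The regression bounds contain further explicit terms for the conditional second moment and the tails of the response. The proof rests on one maximal inequality and needs no covering, time blocks or truncated estimator.

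**Keywords:** wavelet estimators, density estimation, regression estimation, ergodic processes, continuous time, supermartingales, slow convergence.

**Mathematics Subject Classification:** 62G07; 62G08; 60F15.

## 1. INTRODUCTION

Consider a stationary ergodic process $\{\mathbf X_t:t\ge0\}$ in $\mathbb R^d$ with marginal density $f$. Let $\widehat f_T$ be the linear wavelet estimator of $f$ at level $m=m(T)$, computed from the path on $[0,T]$. Uniform almost sure rates for such estimators were obtained by Masry (1997, 2000) for strongly mixing sequences, and exact rates by Giné and Nickl (2009) for independent data. Bouzebda, Didi and El Hajj (2015), cited below as BDE, replace mixing by the convergence of averaged conditional densities. Their main theorem asserts that, for compact $D$, almost surely,

$$\sup_{\mathbf x\in D}|\widehat f_T(\mathbf x)-f(\mathbf x)|=O\big(\varepsilon_T+2^{-dm/2}+2^{-drm}\big),\qquad \varepsilon_T=\Big(\frac{2^{dm}\log T}{T}\Big)^{1/2},\tag{1.1}$$

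where $r$ is the order of smoothness, and that the regression estimator has the same rate (their Theorems 3.2 and 4.3).

This statement cannot be proved, because it is false. Their hypotheses prescribe no speed for the convergence of the conditional densities, and Theorem 4.4 below refutes (1.1) for every admissible $m(T)$. The faulty step occurs in the derivations of (6.6), (6.9) and (6.31) of BDE. There $h^{-d}(1+\|\mathbf x-\mathbf y\|/h)^{-d-1}$ is bounded by a multiple of $h=2^{-m}$, although it equals $h^{-d}$ at $\mathbf y=\mathbf x$.

We therefore prove a corrected statement. Under the hypotheses of BDE, (1.1) becomes $O(\varepsilon_T+\Delta_T+2^{-rm})$, where $\Delta_T$ is the error of the averaged conditional densities. We also give the corresponding bounds for regression.

The closest proofs are those of BDE and, for kernel estimators, Rosa and Nogueira (2016) and Chaouch and Laïb (2021). They work with a fine covering of $D$ and martingale bounds at its centers. BDE also divide time into blocks, introduce a truncated estimator, and treat density and regression separately. Here a single application of Lemma 6.1 to the scaling coefficients replaces these steps, and covers all real $T$ at once.

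The ingredients have known sources. Centering at conditional expectations is standard; see Wu and Mielniczuk (2002) and BDE. So is bounding wavelet coefficients one at a time, as in Donoho *et al.* (1996). Lemma 6.1 combines an exponential supermartingale in the manner of Freedman (1975) with the convexity argument of Hoeffding (1963, Section 5). Capping the variable inside the exponential is in the spirit of Catoni (2012). Summing supermartingales with weights is the method of mixtures of Robbins (1970). Our counterexample is an instance of the slow convergence of ergodic averages found by Krengel (1978), arranged so that the conditional densities satisfy the hypotheses of BDE.

Section 2 collects the wavelet facts that we use. Sections 3 and 4 state the results for density and regression, with the counterexamples in Section 4.1. Section 5 discusses their scope, and Section 6 contains the proofs.

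## 2. MULTIRESOLUTION ANALYSIS

As in BDE, fix an $r$-regular multiresolution analysis $(V_m)$ of $L_2(\mathbb R^d)$, with $r\ge1$. Its scaling function $\phi\in C^r$ is supported in $[-L,L]^d$ and satisfies $\int\phi=\int\phi^2=1$. For locally integrable $u$, put

$$\phi_{m,\mathbf k}(\mathbf x)=2^{dm/2}\phi(2^m\mathbf x-\mathbf k),\qquad P_mu=\sum_{\mathbf k\in\mathbb Z^d}\Big(\int u\,\phi_{m,\mathbf k}\Big)\phi_{m,\mathbf k}.$$

The constant $A=\sup_{\mathbf x}\sum_{\mathbf k}|\phi(\mathbf x-\mathbf k)|$ is finite, and the definition of $P_m$ gives

$$|P_mu(\mathbf x)|\le A\|\phi\|_1\operatorname{ess\,sup}\big\{|u(\mathbf y)|:\|\mathbf y-\mathbf x\|_\infty\le 2L2^{-m}\big\}.\tag{2.1}$$

Throughout, $D$ is compact and $U$ is a bounded open neighborhood of $D$. We write $\|\cdot\|_D$ for the supremum norm on $D$ and $\|\cdot\|_U$ for the essential supremum norm on $U$. Let $\Lambda_m$ be the set of $\mathbf k$ for which $\phi_{m,\mathbf k}$ does not vanish identically on $D$. It has $O(2^{dm})$ elements, and for large $m$ the corresponding supports lie in $U$.

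We use one classical fact: $P_m$ reproduces polynomials of degree less than $r$ (Meyer (1992), Section 2.6). Suppose that $u$ has bounded partial derivatives up to order $r$ on $U$. Applying (2.1) to $u$ minus its Taylor polynomial of degree $r-1$ at $\mathbf x$ gives

$$\|P_mu-u\|_D=O(2^{-rm}).\tag{2.2}$$

## 3. MULTIVARIATE DENSITY ESTIMATION

All observed processes are jointly measurable, stationary and ergodic. The density estimator is

$$\widehat f_T=\sum_{\mathbf k}\Big(\frac1T\int_0^T\phi_{m,\mathbf k}(\mathbf X_t)\,dt\Big)\phi_{m,\mathbf k},$$

so that $\mathbb E\widehat f_T=P_mf$. The deterministic integer level $m=m(T)$ is required to satisfy

$$m\to\infty\quad\text{and}\quad\varepsilon_T\to0\qquad\text{as }T\to\infty.\tag{3.1}$$

Constants in almost sure $O$-bounds may be random.

Fix $\delta>0$. Let $\mathcal F_t=\sigma(\mathbf X_s:0\le s\le t)$, which is trivial for $t<0$. As in BDE, we assume that $\mathbf X_t$ has a conditional density $f_t$ given $\mathcal F_{t-\delta}$. Conditional densities are taken to be jointly measurable in time, space and $\omega$. Set

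$$f_T^*=\frac1T\int_0^Tf_t\,dt,\qquad \Delta_T=\|f_T^*-f\|_U.$$

We keep the labels that BDE give to their hypotheses.

(C.1) $\sup_{\mathbf x}|f_T^*(\mathbf x)-f(\mathbf x)|\to0$ almost surely and in $L^2$.

(C.2) $f$ and its partial derivatives up to order $r$ are bounded on $U$.

**Theorem 3.1.** *Assume* (3.1) *and* (C.1), *and let $f$ be bounded on $U$. Then, almost surely,*

$$\big\|\widehat f_T-\mathbb E\widehat f_T-P_m(f_T^*-f)\big\|_D=O(\varepsilon_T).\tag{3.2}$$

*In particular, $\|\widehat f_T-\mathbb E\widehat f_T\|_D=O(\varepsilon_T+\Delta_T)$.*

**Theorem 3.2.** *Under* (3.1), (C.1) *and* (C.2), *almost surely,*

$$\|\widehat f_T-f\|_D=O(\varepsilon_T+\Delta_T+2^{-rm})=o(1).$$

**Comments on hypotheses.** Only the almost sure part of (C.1) is used. BDE record boundedness of $f$ as a standing assumption in their Section 4. We state smoothness on a neighborhood of $D$, which is where their Taylor expansion also uses it.

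**Comments on the results.** By (3.2), for any $a(T)\ge\varepsilon_T$, the centered estimator is $O(a(T))$ on $D$ *if and only if* $P_m(f_T^*-f)$ is. This identifies exactly what is missing from Theorem 3.1 of BDE. The bias $2^{-rm}$ agrees with their equation (6.12), although their statements print $2^{-drm}$. The bound (1.1) is recovered whenever $r\ge d/2$ and $\Delta_T=O(\varepsilon_T+2^{-dm/2})$.

## 4. MULTIVARIATE REGRESSION ESTIMATION

Now let $(\mathbf X_t,Y_t)$ take values in $\mathbb R^d\times\mathbb R$, with marginal density $g$, and let $\rho$ be the density of $Y_0$. For a Borel function $\varphi$, write

$$R(\mathbf x)=\mathbb E[\varphi(Y_0)\mid\mathbf X_0=\mathbf x],\qquad H=Rf.$$

The estimators are

$$\widehat H_T=\sum_{\mathbf k}\Big(\frac1T\int_0^T\varphi(Y_t)\phi_{m,\mathbf k}(\mathbf X_t)\,dt\Big)\phi_{m,\mathbf k},\qquad \widehat R_T=\frac{\widehat H_T}{\widehat f_T}.$$

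Let $(\mathcal G_t)$ be the natural filtration of the pair, trivial for $t<0$. Assume that $(\mathbf X_t,Y_t)$ has a conditional density $g_t$ given $\mathcal G_{t-\delta}$, and put $g_T^*=T^{-1}\int_0^Tg_t\,dt$. The hypotheses are as follows.

(N.0) $\varphi(Y_0)\in L^\nu(\mathbb P)$ for some $1\le\nu\le\infty$.

(N.1) $\sup_y\big|\rho(y)^{-1}\int g_T^*(\mathbf x,y)\,d\mathbf x-1\big|\to0$ almost surely and in $L^2$.

(N.2) $R$ and its partial derivatives up to order $r$ are bounded on $U$.

(N.3) $\sup|g_T^*-g|\to0$ almost surely and in $L^2$.

(N.4) $\inf_Df>0$ and $\|R\|_D<\infty$.

(N.5) $\mathbb E[\varphi(Y_t)\mid\mathcal G_{t-\delta},\mathbf X_t]=R(\mathbf X_t)$ for every $t\ge0$.

BDE also introduce numbers $L_T$, subject only to an upper growth bound. The choice $L_T=2^{m(T)}$ always meets it, so we omit them. Define

$$H_T^*=\int\varphi(y)g_T^*(\cdot,y)\,dy,\qquad \Delta_T'=\|H_T^*-H\|_U,$$

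$$v_T=\Big\|\int\varphi^2(y)g_T^*(\cdot,y)\,dy\Big\|_U,\qquad \eta_T=(1+v_T)\varepsilon_T+\varepsilon_T^2\Big(\frac T{\log T}\Big)^{1/\nu}.$$

The function $P_mH_T^*$ is the conditional centering that BDE call $\overline H_T$.

**Theorem 4.1.** *Under* (3.1) *and* (N.0), *almost surely,*

$$\|\widehat H_T-P_mH_T^*\|_D=O(\eta_T).$$

**Theorem 4.2.** *Under* (3.1), (C.2), (N.0) *and* (N.2), *almost surely,*

$$\|\widehat H_T-H\|_D=O(\eta_T+\Delta_T'+2^{-rm}).$$

**Theorem 4.3.** *Assume* (3.1), (C.1), (C.2), (N.0), (N.2) *and* (N.4).

(i) *Almost surely,*

$$\|\widehat R_T-R\|_D=O(\eta_T+\Delta_T+\Delta_T'+2^{-rm}).$$

(ii) *Let $q_T=\int g_T^*(\cdot,y)\,dy$. If also* (N.5) *holds and $\|q_T\|_U=O(1)$ almost surely, then, almost surely,*

$$\|\widehat R_T-R\|_D=O\big(\eta_T+2^{-m}\|q_T-f\|_U+2^{-rm}\big).$$

**Comments on the results.** These bounds need not tend to zero without information on $v_T$, $\Delta_T'$ and $\nu$. We have $\eta_T=O(\varepsilon_T)$ when $v_T=O(1)$ and $2^{dm}=O((T/\log T)^{1-2/\nu})$. This is the bandwidth range of Einmahl and Mason (2005) for independent data. If $\varphi$ is bounded and Lebesgue integrable, then (C.2) and (N.3) already give $\eta_T=O(\varepsilon_T)$ and $\Delta_T'\to0$, because

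$$v_T\le\|\varphi\|_\infty^2\|f\|_U+\|\varphi\|_2^2\sup|g_T^*-g|,\qquad \Delta_T'\le\|\varphi\|_1\sup|g_T^*-g|.$$

For bounded $\varphi$, part (ii) gives $O(\varepsilon_T+2^{-m})$ with no assumed speed of ergodic convergence. When $d\le2$, this implies the rate printed in Theorem 4.3 of BDE. The cancellation behind part (ii) is known for kernel estimators; see Laïb and Louani (2011) and Chaouch and Laïb (2021). BDE assume a form of (N.5) only when studying asymptotic normality.

### 4.1. Counterexamples

**Theorem 4.4.** *Let $d\ge1$, let $a(T)>0$ tend to zero, and let $\varphi(y)=ye^{-y^2}$. There is a stationary ergodic process $(\mathbf X_t,Y_t)$, with standard normal marginal law on $\mathbb R^{d+1}$, that has the following properties.*

(i) *Conditions* (C.1), (C.2) *and* (N.0)–(N.4) *hold for every $\delta>0$, every $r$ and every compact $D$.*

(ii) *If* (3.1) *holds and $D$ has nonempty interior, then almost surely none of*

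$$\|\widehat f_T-\mathbb E\widehat f_T\|_D,\qquad\|\widehat f_T-f\|_D,\qquad\|\widehat H_T-H\|_D,\qquad\|\widehat R_T-R\|_D$$

*is $O(a(T))$.*

Taking $a(T)=\varepsilon_T+2^{-m(T)/2}$ refutes Theorems 3.1, 3.2, 4.2 and 4.3 of BDE. Their Theorem 4.1 claims the rate $\varepsilon_T+2^{-dm/2}$ for $\widehat H_T-P_mH_T^*$. It fails for a different reason, which explains why $\eta_T$ contains a tail term.

**Proposition 4.5.** *Fix $\delta>0$ and a compact $D$ with nonempty interior. There are a stationary ergodic process, a function $\varphi$ and a level $m(T)$ satisfying* (3.1), (N.1), *and* (N.0) *for every finite $\nu$, such that $v_T=O(1)$ and, almost surely,*

$$\limsup_{T\to\infty}\|\widehat H_T-P_mH_T^*\|_D=\infty.$$

## 5. CONCLUDING REMARKS

Condition (C.1) controls the conditional variance and gives consistency, but a rate for the density estimator needs more information about the process. Rosa and Nogueira (2016) make a similar distinction: they use a qualitative condition for consistency and add a quantitative one for their limit laws.

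We have not treated asymptotic normality. We only note that the limiting variances in BDE depend on the process through its marginal law alone. Replacing $(\mathbf X_t,Y_t)$ by $(\mathbf X_{2t},Y_{2t})$ and $m(T)$ by $m(2T)$ preserves that law, but halves any limiting variance under the normalization $(T2^{-dm})^{1/2}$. A nonzero formula of this kind therefore cannot hold on a class that is closed under this change of time.

## 6. PROOFS

We use the inequality of Ville (1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_nM_n>x)\le1/x$ for $x>0$. It implies

$$\mathbb E\sup_nM_n^{1/2}\le1+\int_1^\infty x^{-2}\,dx=2.\tag{6.1}$$

**Lemma 6.1.** *Let $(Z_t)_{t\ge0}$ be a real measurable process adapted to a filtration $(\mathcal H_t)_{t\in\mathbb R}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-\delta}]$, and take a jointly measurable version of $\mathbb E_t[Z_t+Z_t^2]\in[-1/4,\infty]$. Then*

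$$W(Z)=\sup_{T\ge0}\exp\Big\{\frac1{2\delta}\int_0^T\big(Z_t\wedge1-\mathbb E_t[Z_t+Z_t^2]\big)\,dt\Big\}$$

*satisfies $\mathbb EW(Z)\le2$.*

*Proof.* Call the integrand $Q_t$. It is at most $5/4$, so its integrals are defined in $[-\infty,\infty)$. For every real $z$ we have $e^{z\wedge1}\le1+z+z^2$ and $1+z\le e^z$. Hence $\mathbb E_te^{Q_t}\le1$. For each $s\in[0,\delta)$, the sequence

$$M_n(s)=\exp\sum_{j=0}^{n-1}Q_{s+j\delta},\qquad n\ge0,$$

is therefore a supermartingale for $(\mathcal H_{s+(n-1)\delta})_n$. Let $M^*(s)$ be its supremum. For every $T$,

$$\int_0^TQ_t\,dt=\int_0^\delta\sum_{j\ge0:\ s+j\delta\le T}Q_{s+j\delta}\,ds\le\int_0^\delta\log M^*(s)\,ds.$$

Jensen's inequality gives $W(Z)\le\delta^{-1}\int_0^\delta M^*(s)^{1/2}\,ds$. Now take expectations and use (6.1). □

### *Proof of Theorems 3.1 and 4.1*

We begin with Theorem 4.1. Take $\mathcal H_t=\mathcal G_t$, and compute $\mathbb E_t$ with the density $g_t$. Put

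$$\xi_t^{m,\mathbf k}=\varphi(Y_t)\phi(2^m\mathbf X_t-\mathbf k),\qquad S_{m,\mathbf k}(T)=\int_0^T\big(\xi_t^{m,\mathbf k}-\mathbb E_t\xi_t^{m,\mathbf k}\big)\,dt.$$

By (N.0), these integrals are almost surely finite. The definitions give

$$\|\widehat H_T-P_mH_T^*\|_D=\Big\|\frac{2^{dm}}T\sum_{\mathbf k}S_{m,\mathbf k}(T)\,\phi(2^m\cdot-\mathbf k)\Big\|_D\le\frac{A2^{dm}}T\max_{\mathbf k\in\Lambda_m}|S_{m,\mathbf k}(T)|.\tag{6.2}$$

By Lemma 6.1, the random variable

$$\Xi=\sum_{m\ge0}\sum_{\mathbf k\in\Lambda_m}\sum_{n\ge1}\frac{W(\xi^{m,\mathbf k}/n)+W(-\xi^{m,\mathbf k}/n)}{4^{dm}n^2}$$

has finite expectation, so it is almost surely finite. Each term is at most $\Xi$. Take logarithms and use $z=z\wedge1+(z-1)_+$ and $|\phi|\le A$. We obtain, simultaneously for all $T$, $m$, $n$ and $\mathbf k\in\Lambda_m$,

$$\frac{|S_{m,\mathbf k}(T)|}n\le2\delta\log(4^{dm}n^2\Xi)+\frac1{n^2}\int_0^T\mathbb E_t\big[(\xi_t^{m,\mathbf k})^2\big]\,dt+\int_0^T\Big(\frac{A|\varphi(Y_t)|}n-1\Big)_+dt.\tag{6.3}$$

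Choose $m=m(T)$ and $n=\lceil\varepsilon_T^{-1}+(T/\log T)^{1/\nu}\rceil$. For large $T$, the three terms on the right are bounded as follows.

- The first is $O(\log T)$, since $2^{dm}\le T$ and $n\le T$.
- The second is at most $n^{-2}T2^{-dm}v_T$, since $\phi^2(2^m\cdot-\mathbf k)$ is supported in $U$ and has integral $2^{-dm}$.
- If $\nu=\infty$, the third vanishes, since $n\to\infty$. Otherwise $(z-1)_+\le z^\nu$ for $z\ge0$ bounds it by $(A/n)^\nu\int_0^T|\varphi(Y_t)|^\nu dt$. This is $O(\log T)$ by Birkhoff's theorem.

Substitution in (6.2) gives

$$\|\widehat H_T-P_mH_T^*\|_D=O(n\varepsilon_T^2+v_T/n)=O(\eta_T),$$

which is Theorem 4.1.

For Theorem 3.1, read the same argument with $\varphi\equiv1$, $\nu=\infty$ and $\mathcal H_t=\mathcal F_t$. Then $H_T^*$ becomes $f_T^*$, and $v_T$ becomes $\|f_T^*\|_U\le\|f\|_U+\Delta_T=O(1)$. Thus $\|\widehat f_T-P_mf_T^*\|_D=O(\varepsilon_T)$, which is (3.2). The last assertion of the theorem follows from (2.1). □

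### *Proof of Theorems 3.2 and 4.2*

Write

$$\widehat H_T-H=(\widehat H_T-P_mH_T^*)+P_m(H_T^*-H)+(P_mH-H).$$

Theorem 4.1, (2.1) and (2.2) bound the three terms in turn. Here (2.2) applies to $H=Rf$ by the product rule. For Theorem 3.2, replace $H$ by $f$ and use (3.2). □

### *Proof of Theorem 4.3*

By Theorem 3.2 and (N.4), $\widehat f_T$ is eventually bounded away from zero on $D$. It is therefore enough to bound

$$\widehat f_T(\widehat R_T-R)=\widehat H_T-R\widehat f_T=(\widehat H_T-H)-R(\widehat f_T-f).$$

Theorems 3.2 and 4.2 give (i).

Under (N.5), the tower property gives $P_mH_T^*=P_m(Rq_T)$. Apply Theorem 4.1 to $\varphi$, and also to the constant function $1$ with $\nu=\infty$. Uniformly for $\mathbf x\in D$, we obtain

$$(\widehat H_T-R\widehat f_T)(\mathbf x)=(P_mH-RP_mf)(\mathbf x)+P_m\big[(R-R(\mathbf x))(q_T-f)\big](\mathbf x)+O(\eta_T).$$

The first term is $O(2^{-rm})$ by (2.2). The second is $O(2^{-m}\|q_T-f\|_U)$ by (2.1) and (N.2). This proves (ii). □

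### *Proof of Theorem 4.4*

The process will move quickly within an orthant, but occasionally stay in one orthant for a very long time.

**Construction.** Enlarging $a(T)$ for large $T$, we may assume that it is nonincreasing and at least $1/(1+T)$. Put $\beta_n=a(\sqrt n)^{1/2}$, so that $\beta_n\to0$ and $n\beta_n\to\infty$. Since $\beta_n\to0$, the count $N(\ell)=\#\{n\ge1:n\beta_n\le\ell\}$ satisfies $N(\ell)/\ell\to\infty$. For each $j\ge1$, choose $\ell_j\ge1$ with $N(\ell_j)\ge2^j\ell_j$. Set $p_j=c2^{-j}/\ell_j$, with $c$ chosen so that $\sum_jp_j=1$.

Let $\Sigma=\{-1,1\}^{d+1}$, and define a Markov chain $(\theta_t,J_t)$ on $\Sigma\times\{1,2,\dots\}$ as follows. In state $(\sigma,j)$ it waits an exponential time of mean $\ell_j$. It then redraws its two components independently, the first uniformly and the second with law $(p_j)$. The chain is irreducible and has bounded rates. The product of the uniform law and $(2^{-j})_{j\ge1}$ is invariant, and we start the chain from this law.

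Let $B$ be an independent Brownian motion on the torus $\mathbb T^{d+1}=[0,1)^{d+1}$, started uniformly. The transition probabilities of both processes converge in total variation to their invariant laws. Hence the pair is mixing. In particular, $\zeta_t=(\theta_t,B_t)$ is stationary and ergodic, with uniform law $\mu$ on $\mathcal E=\Sigma\times\mathbb T^{d+1}$.

Let $\Psi$ be the quantile function of the absolute value of a standard normal variable. Define

$$(\mathbf X_t,Y_t)=\Pi(\zeta_t),\qquad \Pi(\sigma,\mathbf b)=\big(\sigma_i\Psi(b_i)\big)_{i\le d+1}.$$

Up to null sets, $\Pi$ is a bijection carrying $\mu$ to the standard normal law. Thus $R=H=0$, and (C.2), (N.0), (N.2) and (N.4) hold. Also, $(\mathcal G_t)$ is the natural filtration of $\zeta$, up to null sets.

**Proof of (i).** Fix $\delta>0$, and let $\kappa_\delta$ be the heat kernel of the torus, which is smooth. For $t\ge\delta$, the conditional density of $\zeta_t$ given $\mathcal G_{t-\delta}$, relative to $\mu$, is

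$$h_t(\sigma,\mathbf b)=2^{d+1}\,\mathbb P(\theta_t=\sigma\mid\theta_s,\ s\le t-\delta)\,\kappa_\delta(\mathbf b-B_{t-\delta}).$$

For $t<\delta$ we have $h_t=1$. The averages $h_T^*=T^{-1}\int_0^Th_t\,dt$ are therefore bounded and Lipschitz in $\mathbf b$, with deterministic constants.

Let $w$ be continuous on $\mathcal E$ with $|w|\le1$. For each fixed $n$, Lemma 6.1 applied to $\pm w(\zeta_t)/n$ gives, almost surely,

$$\Big|\frac1T\int_0^Tw(\zeta_t)\,dt-\int wh_T^*\,d\mu\Big|\le O(1/T)+\frac1n.$$

By Birkhoff's theorem, $\int wh_T^*\,d\mu\to\int w\,d\mu$. Almost surely this holds for a countable dense family of such $w$, so the only possible uniform limit point of $h_T^*$ is $1$. The Arzelà–Ascoli theorem then gives $\sup|h_T^*-1|\to0$.

We may take $g_t=g\cdot(h_t\circ\Pi^{-1})$ off the coordinate hyperplanes and $g_t=g$ on them. Hence $\sup|g_T^*/g-1|$ tends to zero almost surely and is bounded by a constant. This gives (N.3), whether $L^2$ refers to $\mathbb P$ or to Lebesgue measure. Integration over $\mathbf x$ gives (N.1). The same argument, with the last coordinates of $\theta$ and $B$ deleted, gives (C.1).

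**Proof of (ii).** Let $w$ be bounded and measurable on $\mathcal E$, and suppose that $w_\sigma=\int w(\sigma,\mathbf b)\,d\mathbf b\ne0$ for some $\sigma$. Put $I(T)=\int_0^Tw(\zeta_t)\,dt$. We first show that

$$\limsup_{T\to\infty}\frac{|I(T)|}{Ta(T)}=\infty\quad\text{almost surely}.\tag{6.4}$$

Let $t_0<t_1<\cdots$ be the redraw times. The lengths $\tau_n=t_n-t_{n-1}$ are independent and identically distributed with mean $\sum_jp_j\ell_j=c$, so $t_n/n\to c$. Moreover,

$$\sum_n\mathbb P(\tau_n\ge n\beta_n)\ge e^{-1}\sum_jp_jN(\ell_j)=\infty.$$

The successive values of $\theta$ are independent, uniform, and independent of the lengths. By the second Borel–Cantelli lemma, infinitely many $n$ satisfy both $\tau_n\ge n\beta_n$ and $\theta=\sigma$ on $[t_{n-1},t_n)$.

Condition on the chain and its redraw times. These intervals are then fixed, and their lengths tend to infinity. Since $B$ is stationary and ergodic, $(I(t_n)-I(t_{n-1}))/\tau_n\to w_\sigma$ in probability along them, and thus almost surely along a subsequence. For large $n$ in that subsequence, one endpoint $T\in\{t_{n-1},t_n\}$ satisfies

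$$|I(T)|\ge|w_\sigma|\,n\beta_n/4.$$

Also $\sqrt n\le T\le2cn$, so $Ta(T)\le2cn\beta_n^2$. As $\beta_n\to0$, this proves (6.4).

Next choose an interior point $\mathbf x_0$ of $D$ that lies in an open orthant $\mathcal O$. Let $u=\phi_{j,\mathbf k}$ with $\mathbf k=\lfloor2^j\mathbf x_0\rfloor$. As $j\to\infty$, its support shrinks to $\mathbf x_0$ and $2^{dj/2}\int uf\to f(\mathbf x_0)>0$. Fix $j$ so large that $u$ is supported in $D\cap\mathcal O$ and $\int uf>0$. For $m\ge j$ we have $P_mu=u$, and therefore

$$\int(\widehat f_T-\mathbb E\widehat f_T)u=\int(\widehat f_T-f)u=\frac1T\int_0^T\Big(u(\mathbf X_t)-\int uf\Big)dt,$$

$$\int\widehat H_Tu=\frac1T\int_0^T\varphi(Y_t)u(\mathbf X_t)\,dt.$$

Statement (6.4) applies to both time averages. For the first, choose $\sigma$ that places $\mathbf X$ outside $\mathcal O$, giving $w_\sigma=-\int uf$. For the second, choose $\sigma$ that places $\mathbf X$ in $\mathcal O$ and makes $Y$ positive, giving $w_\sigma=2^d\,\mathbb E|\varphi(Y_0)|\int uf$.

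Since $|\int Fu|\le\|F\|_D\|u\|_1$, none of the first three errors is $O(a(T))$. Finally, $\|\widehat H_T\|_D\le\|\widehat f_T\|_D\|\widehat R_T\|_D$ for large $T$, and $\|\widehat f_T\|_D=O(1)$ by Theorem 3.2. Since $R=0$, the fourth error is not $O(a(T))$ either. □

### *Proof of Proposition 4.5*

Let $(G_n)$ be independent standard normal vectors in $\mathbb R^{d+1}$, and let $\alpha$ be an independent uniform variable on $[0,1)$. Set

$$(\mathbf X_t,Y_t)=G_{\lfloor t/\delta+\alpha\rfloor},\qquad\varphi(y)=y^5,\qquad m(T)=\big\lfloor d^{-1}\log_2(T/\log^2T)\big\rfloor.$$

This process is stationary and ergodic, and $(\mathbf X_t,Y_t)$ is independent of $\mathcal G_{t-\delta}$. Thus $g_T^*=g$, the stated hypotheses hold, $v_T$ is a finite constant, and $H_T^*=0$.

Discard those $n$ for which $m$ jumps in $[(n-1)\delta,(n+1)\delta]$. The jump times grow geometrically, so the discarded $n$ have summable reciprocals. For large $n$, the event that $G_n=(\mathbf x,y)$ has $\mathbf x\in D$ and $y^2>\log n$ has probability at least $1/n$. By the second Borel–Cantelli lemma, it occurs for infinitely many of the remaining $n$.

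Across the interval on which the process equals such a $G_n$, the quantity $T\widehat H_T(\mathbf x)$ changes by

$$\delta y^5\,2^{dm}\sum_{\mathbf k}\phi^2(2^m\mathbf x-\mathbf k).$$

The identity $P_01=1$ says that $\sum_{\mathbf k}\phi(\cdot-\mathbf k)=1$. By the Cauchy–Schwarz inequality, the sum of squares is therefore at least $(2L+1)^{-d}$. Since $2^{dm}\asymp n/\log^2n$, at one endpoint of the interval $\|\widehat H_T\|_D$ is at least a fixed positive multiple of $\sqrt{\log n}$. □
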